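# Warm Starts via Föllmer Flow: Sharp Step Counts for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Jiao, Lu, Yang and Yuan proposed initializing Markov chain Monte Carlo with a few Euler steps of the preconditioned Föllmer flow. We determine how many steps make the output a warm start when the velocity is exact and the target is a mixture of unit-covariance Gaussians with centers in a ball of radius $R\ge 15$. In every dimension and for every $q\in[2,\infty]$, the worst-case number of steps needed to bring the Rényi divergence of order $q$ down to $1$ is of order $R^2\min\{q,R^2\}$. The lower bound holds for every time grid and every Gaussian preconditioner. The upper bound is attained by the uniform grid and the identity preconditioner. For this preconditioner and $q=\infty$, we compute the worst case exactly on every grid. For finite $q$, the main estimate is that after $K\gtrsim R^2$ uniform steps the log-likelihood ratio between output and target is sub-exponential at the dimension-free scale $R^2/K$. With the same preconditioner, no fixed explicit Runge–Kutta method improves the order $R^2$ for $q=2$, and the Monte Carlo velocity never gives a finite divergence for $q=\infty$.

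**Key words.** Föllmer flow, warm start, Rényi divergence, Euler's method, lower bound

**AMS subject classifications.** 65C05, 65L70, 60J22

## 1. Introduction

Many guarantees for Markov chain Monte Carlo (MCMC) assume a *warm start*. This means that the initial law has a density with respect to the target that is bounded, or bounded in $L^q$ [3, 4]. Producing such a law is an algorithmic problem of its own [5]. Closeness in Wasserstein distance or total variation does not suffice, since it allows the density ratio to be enormous on a small set.

Ding et al. [1] introduced the preconditioned Föllmer flow, which carries a Gaussian measure to the target in unit time. They discretized it by Euler's method and proposed a coarse run of the scheme as a warm start for multimodal targets. Their evidence for this proposal is numerical. Their error bound is in Wasserstein distance and assumes a Lipschitz density ratio with respect to the Gaussian, which fails for nontrivial mixtures of unit-covariance Gaussians. They also suggest that higher-order methods and adaptive steps might improve the scheme.

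We ask how few steps can produce a warm start. The targets are those of Condition 1.1 below, one of the classes for which [1] constructs the flow. After rescaling, it contains all but one of the numerical examples of [1]. Except in Proposition 4.5, the velocity is evaluated exactly.

### Contributions

Let $\hat\nu$ be the law of the output after $K$ steps, and let $R$ be the radius of a ball containing the centers, in units of the component standard deviation.

- **The step count.** For $R\ge15$ and $q\in[2,\infty]$, a Rényi divergence $D_q(\hat\nu\|\nu)\le1$ takes $\Theta(R^2\min\{q,R^2\})$ steps in the worst case, in every dimension. No grid and no Gaussian preconditioner improves this order (Theorem 4.1 and Corollary 4.2).
- **An exact extremal example.** With the identity preconditioner, the symmetric two-point mixture maximizes $D_\infty(\hat\nu\|\nu)$ on every grid, and the maximum has a closed form (Theorem 3.1).
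- **An exponential moment bound.** With the identity preconditioner and $K\gtrsim R^2$ uniform steps, $\log(d\hat\nu/d\nu)$ is sub-exponential at scale $R^2/K$ (Theorem 3.3). This gives $D_q\lesssim qR^4/K^2$ in both directions once $K\gtrsim qR^2$.
- **Limits on modifications.** With the identity preconditioner, a fixed explicit Runge–Kutta method needs order $R^2$ evaluations for $q=2$, even with adaptive steps (Theorem 4.3). The divergence $D_\infty$ is infinite for Euler's method if the preconditioner has an eigenvalue above one, or if the identity preconditioner is used with the Monte Carlo velocity of [1] (Propositions 4.4 and 4.5).

### Related work

The Föllmer flow was constructed by Dai et al. [2], and Wasserstein bounds of order $\sqrt d$ for its discretization appear in [6]. For the closely related probability flow ODE with exact scores, Li et al. [7] obtained total variation error $\tilde O(d/K)$ by following a density ratio along the discrete trajectory. We use the same bookkeeping. Liang et al. [8] replaced $d$ by an intrinsic dimension. For the class of targets studied here, Gatmiry et al. [9] reached total variation $\varepsilon$ in $\tilde O(R^2\operatorname{polylog}(1/\varepsilon))$ iterations with a collocation method, allowing score errors. These results do not control the ratio on rare sets. Liu et al. [10] proved Rényi bounds for the stochastic DDPM sampler. We know of no earlier matching upper and lower Rényi bounds for a deterministic flow sampler.

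Three ingredients have precedents. Aghapour and Bayraktar [11] use a pointwise one-step bound of the same kind as (A.2) in a total variation analysis, and we do not claim that inequality as new. The authors of [12] observed that a fixed number of Euler steps leaves polynomially small mass between two symmetric modes, where the true mass is exponentially small. Our lower bounds use this mechanism, and add the sharp dependence on $K$ and $q$, uniformly in the preconditioner. Finally, stochastic localization bounds the *mean* of the time-integrated squared posterior covariance [13, 14]. We need an *exponential moment* of this quantity along deterministic trajectories, where the martingale structure of stochastic localization is absent. That estimate is the main technical step.

### Organization

Section 2 describes the flow and the scheme. Section 3 states the upper bounds and Section 4 the lower bounds. Appendix A computes the density ratio, Appendix B proves the exponential moment bound, and Appendix C proves the lower bounds.

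### 1.1. Notations

We write $\varphi$ for the standard Gaussian density and $\|\cdot\|_F$ for the Frobenius norm. The relative entropy is denoted by $\mathrm{KL}$. For $\pi\ll\nu$ and $1<q<\infty$, set
$$D_q(\pi\|\nu)=\frac1{q-1}\log\int\Big(\frac{d\pi}{d\nu}\Big)^q d\nu,\qquad D_\infty(\pi\|\nu)=\log\operatorname*{ess\,sup}\frac{d\pi}{d\nu}.$$
Both are $+\infty$ if $\pi\not\ll\nu$. The divergence $D_q$ is nondecreasing in $q$ [15]. For finite $q$, Hölder's inequality gives, for every event $E$,
$$(q-1)D_q(\pi\|\nu)\ge q\log\pi(E)-(q-1)\log\nu(E).\tag{1.1}$$

### 1.2. Preliminaries

**Condition 1.1.** The target is $\nu=N(0,I_d)*\rho$, where $\rho$ is a probability measure on $\{|\theta|\le R\}$ and $R>0$.

We denote this class by $\mathcal G_d(R)$. The scheme below commutes with invertible affine changes of variables. Our results therefore cover components of variance $\sigma^2$ with centers in any ball, after replacing $R$ by $R/\sigma$ and the preconditioner $\Sigma$ by $\Sigma/\sigma^2$. For a unit vector $\mathbf e$, the symmetric two-point mixture is
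$$\nu_R=\tfrac12N(R\mathbf e,I_d)+\tfrac12N(-R\mathbf e,I_d).$$

We use three standard inequalities [16]:

- the Donsker–Varadhan inequality, $\int f\,d\pi\le \mathrm{KL}(\pi\|\nu)+\log\int e^f d\nu$;
- Pinsker's inequality, $\|\pi-\nu\|_1^2\le2\,\mathrm{KL}(\pi\|\nu)$;
- Hoeffding's lemma, $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2l^2/8$ when $X$ takes values in an interval of length $l$.

## 2. Preconditioned Föllmer flow and numerical scheme

Fix $\mu\in\mathbb R^d$ and a positive definite matrix $\Sigma$. Let $p_t$ be the density of $tY+(1-t)\mu+\sqrt{1-t^2}\,\Sigma^{1/2}Z$, where $Y\sim\nu$ and $Z\sim N(0,I_d)$ are independent. The velocity of [1] is
$$V(t,x)=\frac{x-\mu+\Sigma\nabla\log p_t(x)}{t},$$
extended to $t=0$ by continuity. Given a grid $0=t_0<\dots<t_K=1$ with steps $h_k=t_{k+1}-t_k$, Euler's method is
$$x_0\sim N(\mu,\Sigma),\qquad x_{k+1}=x_k+h_kV(t_k,x_k),\qquad \hat\nu=\operatorname{Law}(x_K).\tag{2.1}$$

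The variables $x_k-(1-t_k)\mu$ follow the scheme with $\mu=0$. Hence $\hat\nu$ does not depend on $\mu$, and we take $\mu=0$.

Under Condition 1.1, $p_t$ is the density of $t\theta+S_t^{1/2}Z$, where $\theta\sim\rho$ and $S_t=t^2I_d+(1-t^2)\Sigma$. Let $m_t(x)$ be the conditional mean of $\theta$ given that this vector equals $x$. Since $\nabla\log p_t(x)=-S_t^{-1}(x-tm_t(x))$, we have
$$V(t,x)=S_t^{-1}\big[t(I_d-\Sigma)x+\Sigma\, m_t(x)\big].\tag{2.2}$$
This field is smooth on $[0,1]\times\mathbb R^d$, so the time interval need not be truncated. For $\Sigma=I_d$ it reduces to $V(t,x)=m_t(x)$.

## 3. Error analysis

In this section $\Sigma=I_d$. The output then has a smooth positive density (Lemma A.1), and we write $L=\log(d\hat\nu/d\nu)$.

**Theorem 3.1 (Exact worst case).** *For every $d\ge1$, every $R>0$ and every grid,*
$$\max_{\nu\in\mathcal G_d(R)}D_\infty(\hat\nu\|\nu)=\frac{R^2}2-\sum_{k=0}^{K-1}\log\big(1+t_kh_kR^2\big).\tag{3.1}$$
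*The maximum is attained by $\nu_R$.*

**Corollary 3.2.** *On the uniform grid, (3.1) is at most $(R^4+3R^2)/(6K)$. On every grid, it is at least $R^4/(8K+4R^2)$. For fixed $D>0$ and $R\to\infty$, the least $K$ for which some grid makes (3.1) at most $D$ is $(1+o(1))R^4/(8D)$.*

For $\nu_R$, the largest ratio occurs between the modes, in a region of exponentially small target mass. The next theorem shows that large ratios are rare for every target in the class.

**Theorem 3.3 (Exponential moment).** *Let $c_0=3\cdot10^4$ and $\nu\in\mathcal G_d(R)$. Use the uniform grid with $K\ge c_0R^2$, and put $\kappa=c_0R^2/K$. Then*
$$\int e^{|L|/\kappa}\,d\nu\le e.$$

We have not tried to optimize $c_0$.

**Corollary 3.4.** *In the setting of Theorem 3.3, the following hold.*

*(a) If $2\le q\le1/(2\kappa)$, then $D_q(\hat\nu\|\nu)$ and $D_q(\nu\|\hat\nu)$ are both at most $6q\kappa^2$.*

*(b) If a Markov kernel $P$ leaves $\nu$ invariant and $\nu(E)>0$, then*
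$$\Big|\log\frac{\hat\nu P(E)}{\nu(E)}\Big|\le\kappa\log\frac e{\nu(E)}.$$

Part (b) applies to the flow followed by any number of Metropolis steps. It bounds the relative error in the weight of every mode, with no assumption on the mixing of the chain.

## 4. Lower bounds

### 4.1. Arbitrary grids and preconditioners

**Theorem 4.1.** *Let $R\ge15$, $q\in[2,\infty]$ and $n=\min\{q,R^2/100\}$. Run (2.1) for the target $\nu_R$, on any grid and with any positive definite $\Sigma$ that has $\mathbf e$ as an eigenvector. If $K\le nR^2/128$, then*
$$D_q(\hat\nu\|\nu_R)\ge\frac{R^2}{8n}>12 .$$

The grid and the preconditioner may be tuned to this target. In particular, the theorem covers every multiple of the identity and the covariance matrix of $\nu_R$.

**Corollary 4.2 (Step complexity).** *Let $K_q(d,R)$ be the least $K$ for which some preconditioner and some $K$-step grid give $D_q(\hat\nu\|\nu)\le1$ for all $\nu\in\mathcal G_d(R)$. For $d\ge1$, $R\ge15$ and $q\in[2,\infty]$,*
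$$\frac{R^2\min\{q,R^2\}}{12800}\le K_q(d,R)\le\big\lceil 2c_0R^2\min\{q,R^2\}\big\rceil .$$

*Proof.* For the lower bound, apply Theorem 4.1 with $\mathbf e$ an eigenvector of $\Sigma$. For the upper bound, use Corollary 3.4(a) if $q\le R^2$, and Corollary 3.2 otherwise. ∎

*Remark.* Theorem 4.1 also shows that the scale $\kappa$ in Theorem 3.3 is optimal up to a constant when $c_0R^2\le K\le R^4/12800$. Suppose that the conclusion of Theorem 3.3 holds for $\nu_R$ with some scale $\kappa'\le1/2$. Then $D_{1/\kappa'}(\hat\nu\|\nu_R)\le1$, which forces $\kappa'>R^2/(128K)$.

### 4.2. Higher-order and adaptive methods

Let $\Sigma=I_d$. Consider a method that draws $x\sim N(0,I_d)$, computes
$$y_i=x+\sum_{j<i}c_{ij}V(\vartheta_j,y_j),\qquad i=1,\dots,N+1,\tag{4.1}$$
and outputs $y_{N+1}$. The times $\vartheta_j\in[0,1]$ and the coefficients $c_{ij}$ may be random and may depend on the run. We assume only that $\sum_j\max_{i>j}|c_{ij}|\le B$ on every run.

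An explicit Runge–Kutta method with nodes in $[0,1]$ has this form, with $B$ depending only on its tableau. This remains true when the grid is chosen as the run proceeds.

**Theorem 4.3.** *Let $R\ge15$. If $N\le R^2/(64\log(2+B))$, then the output of (4.1) for the target $\nu_R$ satisfies $D_2(\operatorname{Law}(y_{N+1})\|\nu_R)\ge R^2/5$.*

Thus Euler's method already has the optimal order for $q=2$ among these methods, when $B$ is fixed.

### 4.3. Wide preconditioners and the Monte Carlo velocity

On the basis of Monte Carlo experiments, [1] recommends matching the preconditioner to the variance of the target. A bounded density ratio requires a different choice.

**Proposition 4.4.** *If $\Sigma$ has an eigenvalue greater than $1$, then $D_\infty(\hat\nu\|\nu)=\infty$ for every $\nu\in\mathcal G_d(R)$ and every grid. This applies to $\Sigma=\operatorname{Cov}(\nu)$ unless $\rho$ is a point mass.*

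For $\Sigma=I_d$ and $r=d\nu/dN(0,I_d)$, the Monte Carlo velocity of [1] is
$$\tilde V(t,x)=\frac{\sum_{j=1}^MZ_j\,r(tx+\sqrt{1-t^2}Z_j)}{\sqrt{1-t^2}\sum_{j=1}^Mr(tx+\sqrt{1-t^2}Z_j)}.$$
We draw the standard Gaussian vectors $Z_j$ independently at each step.

**Proposition 4.5.** *If $\Sigma=I_d$ and $\tilde V$ replaces $V$ in (2.1), then $D_\infty(\hat\nu\|\nu)=\infty$ for every $\nu\in\mathcal G_d(R)$, every grid and every $M$.*

## 5. Conclusions

With exact velocity and large $R$, the Euler scheme for the Föllmer flow produces a warm start for Gaussian mixtures at a dimension-free cost. The worst-case cost is of order $R^2$ for a square-integrable density ratio and of order $R^4$ for a bounded one. A single two-mode example shows that neither the grid nor the preconditioner can lower these orders.

Several questions remain. We have not determined the step complexity for $q<2$, or that of higher-order methods for $q>2$. Our upper bounds do not cover inexact velocities, and Proposition 4.5 leaves open whether the Monte Carlo flow gives useful warm starts of finite order.

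## Appendix A. The density ratio

In Appendices A and B we take $\Sigma=I_d$, so that $p_t(y)=\int\varphi(y-t\theta)\rho(d\theta)$. For fixed $(t,y)$, let $\langle\cdot\rangle$ denote expectation under the posterior
$$P_{t,y}(d\theta)=\frac{\varphi(y-t\theta)\rho(d\theta)}{p_t(y)}.$$
Put
$$m=\langle\theta\rangle,\qquad u=\theta-m,\qquad C=\langle uu^\top\rangle,\qquad z=y-t\theta .$$
Then $|m|\le R$, $|u|\le2R$ and $\|C\|_{\rm op}\le\operatorname{tr}C\le R^2$. Differentiation in $y$ gives
$$\nabla m=tC,\qquad \partial_j\partial_km_i=t^2\langle u_iu_ju_k\rangle.$$
Since $z=\langle z\rangle-tu$, we also have $\langle z\cdot u\rangle=-t\operatorname{tr}C$.

### A.1. One step

**Lemma A.1.** *Let $v$ be a smooth vector field with symmetric positive semidefinite Jacobian. Then $T(y)=y+hv(y)$ is a diffeomorphism of $\mathbb R^d$. Set*
$$G=h\,z\cdot(\theta-v)-\tfrac{h^2}2|\theta-v|^2,\qquad \ell(y)=-\log\langle e^G\rangle-\log\det(I_d+h\nabla v).\tag{A.1}$$
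*Then $P_{t+h,Ty}\propto e^GP_{t,y}$. If a measure has density $f$ with respect to $p_t$, its image under $T$ has density $f(y)e^{\ell(y)}$ at $Ty$ with respect to $p_{t+h}$.*

*Proof.* The map $T$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism. Since $Ty-(t+h)\theta=z-h(\theta-v)$, we have $\varphi(Ty-(t+h)\theta)=e^G\varphi(z)$. This identifies the new posterior and gives $p_{t+h}(Ty)=p_t(y)\langle e^G\rangle$. The change of variables formula completes the proof. ∎

The Euler step has $v=m$, so $L(x_K)=\sum_k\ell_k(x_k)$, where $\ell_k$ is (A.1) for the $k$th step. In this case $\langle G\rangle=-(ht+h^2/2)\operatorname{tr}C$, and Jensen's inequality gives
$$\ell\le\Big(ht+\frac{h^2}2\Big)\operatorname{tr}C-\log\det(I_d+htC).\tag{A.2}$$

### A.2. Proof of Theorem 3.1

We have $\det(I_d+htC)\ge1+ht\operatorname{tr}C$, and the function $x\mapsto(ht+h^2/2)x-\log(1+htx)$ increases on $[0,\infty)$. Hence (A.2) yields
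$$\ell_k\le\tfrac12(t_{k+1}^2-t_k^2)R^2-\log(1+t_kh_kR^2).$$
Summing over $k$ gives the upper bound in (3.1).

For $\nu_R$, the origin is fixed by every step, and $C=R^2\mathbf e\mathbf e^\top$ there. The output density at the origin is therefore $\varphi(0)/\prod_k(1+t_kh_kR^2)$, while the target density is $\varphi(0)e^{-R^2/2}$. Both densities are continuous, so equality holds. ∎

### A.3. Proof of Corollary 3.2

The identity $\sum_kt_kh_k=\frac12-\frac12\sum_kh_k^2$ and the inequality $\log(1+x)\ge x-x^2/2$ bound (3.1) by
$$\frac{R^2}2\sum_kh_k^2+\frac{R^4}2\sum_kt_k^2h_k^2.$$
On the uniform grid, this is at most $R^2/(2K)+R^4/(6K)$. On the grid $t_k=\sqrt{k/K}$, we have $t_kh_k\le1/(2K)$ and $\sum_kh_k^2\le(5+\log K)/(4K)$. There the bound is at most $\big(R^4+R^2(5+\log K)\big)/(8K)$.

On any grid, concavity of the logarithm shows that (3.1) is at least $K(x-\log(1+x))$ with $x=R^2/(2K)$. Since $x-\log(1+x)\ge x^2/(2+2x)$, this is at least $R^4/(8K+4R^2)$. The last two bounds give the asymptotic step count. ∎

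## Appendix B. The exponential moment bound

By (A.2), the upper tail of $L$ is governed by the sum of $t_k^2\|C\|_F^2$ along the trajectory. To control this sum, we introduce a slowed scheme. Run backward from any law, the slowed scheme loses relative entropy in proportion to the sum, up to controlled errors. Since relative entropy is nonnegative, the sum cannot be large. We then show that trajectories of the two schemes with the same endpoint have nearly the same posteriors.

Throughout, $h=1/K$, $\eta=10^{-4}$ and $\epsilon_0=\eta/R^2$. The assumption $K\ge c_0R^2$ gives $hR^2\le\eta$.

### B.1. Preparations

At a point $(t,y)$, define the functions $\xi=t\,m\cdot u$ and $\zeta=\theta\cdot z$ of $\theta$, and the numbers
$$a=t^2\|C\|_F^2,\qquad b=\langle\xi^2\rangle,\qquad\omega=1+\log\big\langle e^{\zeta^2/(4R^2)}\big\rangle\ge1 .$$
Note that $\langle\xi\rangle=0$ and $|\xi|\le2R^2$.

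**Lemma B.1.** *For every real $\lambda$,*
$$\langle\zeta^2\rangle\le4R^2\omega,\qquad\log\big\langle e^{\lambda(\zeta-\langle\zeta\rangle)}\big\rangle\le9\lambda^2R^2\omega .$$
*For every probability measure $\pi$, we have $\int\omega(t,y)\,\pi(dy)\le2+\mathrm{KL}(\pi\|p_t)$.*

*Proof.* Put $s^2=4R^2\omega$. Jensen's inequality gives $\langle e^{\zeta^2/s^2}\rangle\le e$, and hence $\langle\zeta^2\rangle\le s^2$.

Suppose that $|\lambda|s\le1$, and let $\zeta'$ be an independent copy of $\zeta$. Then
$$\langle e^{\lambda(\zeta-\langle\zeta\rangle)}\rangle\le\langle\cosh\lambda(\zeta-\zeta')\rangle\le\langle e^{\lambda^2\zeta^2}\rangle^2\le e^{2\lambda^2s^2}.$$
If $|\lambda|s>1$, the inequality $\lambda\zeta\le\zeta^2/s^2+\lambda^2s^2/4$ bounds the logarithm of the left side by $1+\lambda^2s^2/4+|\lambda|s\le\frac94\lambda^2s^2$.

Finally, when $y\sim p_t$ and $\theta\sim P_{t,y}$, the vector $z$ is standard Gaussian and independent of $\theta$. Thus $\int e^{\omega-1}p_t\le\sqrt2$, and the last claim follows from the Donsker–Varadhan inequality. ∎

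### B.2. The slowed scheme

Let $W=\nabla(|m|^2/2)=tCm=\langle\xi u\rangle$. Then $|W|\le R^3$ and
$$\nabla W=t^2C^2+t\langle\xi uu^\top\rangle\preceq3tR^2C.\tag{B.1}$$
For $\epsilon\in\{0,\epsilon_0\}$, the *$\epsilon$-scheme* uses the field $v=m-\epsilon W$ on the uniform grid. By (B.1), $\nabla v\succeq0$, so Lemma A.1 applies. The $0$-scheme is Euler's method.

Along a trajectory $(y_k)$ of the $\epsilon$-scheme, write $\bar f=h\sum_{k<K}f(t_k,y_k)$. Put $g=3b+70R^2\omega$.

**Lemma B.2.** *At every point, the function $\ell$ of the $\epsilon$-scheme satisfies*
$$\ell\ge h\epsilon a-h(\epsilon+h)g.\tag{B.2}$$
*Along every trajectory, $\bar b\le705R^2\bar\omega$ and $\bar g\le2200R^2\bar\omega$.*

*Proof.* **Step 1: the fluctuation of $G$.** We have $z\cdot(\theta-v)=\zeta+t\,v\cdot u-v\cdot\langle z\rangle$. Hence $G-\langle G\rangle=h(\xi+F)$, where $F=F_1+F_2+F_3$ and
$$F_1=\zeta-\langle\zeta\rangle,\qquad F_2=-\epsilon t\,W\cdot u,\qquad F_3=-\tfrac h2\big(|\theta-v|^2-\langle|\theta-v|^2\rangle\big).$$
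All three terms are centered. The second satisfies $|F_2|\le2\eta R^2$ and $\langle F_2^2\rangle=\epsilon^2t^4m^\top C^3m\le\eta^2b$. Since $|\theta-v|\le3R$, the third lies in an interval of length $\frac92hR^2$. This length is at most $\frac92R$, because $hR^2\le\min\{1,R^2\}$.

Apply Hölder's inequality with three equal exponents. Bound the three factors by Lemma B.1, by $e^x\le1+x+x^2$ for $|x|\le1$, and by Hoeffding's lemma, respectively. For $|\lambda|\le2h$, this gives
$$\log\langle e^{\lambda F}\rangle\le3\lambda^2\Big(9R^2\omega+\eta^2b+\frac{81}{32}R^2\Big)\le\lambda^2\Big(35R^2\omega+\frac b{20}\Big).\tag{B.3}$$
Define $\Psi(\lambda)=\log\langle e^{hF+\lambda\xi}\rangle$, so that $\log\langle e^G\rangle=\langle G\rangle+\Psi(h)$. The Cauchy–Schwarz inequality and (B.3) give
$$\Psi(h)\le\tfrac12\log\langle e^{2h\xi}\rangle+\tfrac12\log\langle e^{2hF}\rangle\le h^2g.\tag{B.4}$$

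**Step 2: proof of (B.2).** Since $\theta-v=u+\epsilon W$, we have
$$\langle G\rangle\le h\big(-t\operatorname{tr}C+\epsilon W\cdot\langle z\rangle\big),\qquad\log\det(I_d+h\nabla v)\le h\big(t\operatorname{tr}C-\epsilon\operatorname{tr}\nabla W\big).$$
Together with (A.1) and (B.4), these imply
$$\ell\ge h\epsilon\big(\operatorname{tr}\nabla W-W\cdot\langle z\rangle\big)-h^2g.$$
Now use (B.1) and the identities $z=\langle z\rangle-tu$ and $u\cdot z=\zeta+\xi-m\cdot\langle z\rangle$. They give
$$\operatorname{tr}\nabla W-W\cdot\langle z\rangle=a-\langle\xi\,(u\cdot z)\rangle=a-b-\langle\xi\zeta\rangle\ge a-\tfrac32b-2R^2\omega\ge a-g.$$
This proves (B.2).

**Step 3: the sum of $b$.** Let $m'$ be the posterior mean at $(t+h,Ty)$. By Lemma A.1,
$$\Psi'(h)=t\,m\cdot(m'-m)\le\delta:=\tfrac t2\big(|m'|^2-|m|^2\big).$$
Since $\Psi$ is convex, $\Psi(h)\le\Psi(0)+h\delta$. The Cauchy–Schwarz inequality and (B.3) now give
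$$2\log\langle e^{h\xi/2}\rangle\le\Psi(h)+\log\langle e^{-hF}\rangle\le h\delta+h^2\Big(70R^2\omega+\frac b{10}\Big).$$
The variable $h\xi/2$ is centered and bounded by $\eta$, so the left side is at least $h^2b/5$. Therefore
$$hb\le10\delta+700hR^2\omega.$$
Along a trajectory, $\delta_k\le\frac12(t_{k+1}|m_{k+1}|^2-t_k|m_k|^2)$, where $m_k=m_{t_k}(y_k)$. Thus $\sum_k\delta_k\le R^2/2$. Summing and using $\bar\omega\ge1$ gives $\bar b\le705R^2\bar\omega$. The bound on $\bar g$ follows. ∎

### B.3. Entropy estimate

Every step is invertible, so a trajectory is determined by its endpoint.

**Lemma B.3.** *Let the endpoint $y_K$ of the $\epsilon$-scheme have law $\pi$, with $H=\mathrm{KL}(\pi\|\nu)<\infty$. Then*
$$\mathbb E\bar\omega\le2H+4,\qquad\epsilon\,\mathbb E\bar a\le2H+2 .$$

*Proof.* Let $H_k=\mathrm{KL}(\operatorname{Law}(y_k)\|p_{t_k})$, so that $H_K=H$. By the Donsker–Varadhan inequality, $\pi$ has a finite first moment. The increments of the scheme are bounded, and each $\ell_k$ grows at most linearly. Hence each $\ell_k(y_k)$ is integrable. Lemma A.1 then shows that all $H_k$ are finite and that
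$$H_j=H-\sum_{k\ge j}\mathbb E\,\ell_k(y_k).$$

Let $H_*=\max_kH_k$. Lemma B.1 gives $\mathbb E\bar\omega\le2+H_*$. By Lemma B.2,
$$(\epsilon+h)\,\mathbb E\bar g\le2\eta\cdot2200\,\mathbb E\bar\omega\le\tfrac12(2+H_*).$$
Since $a$ and $g$ are nonnegative, (B.2) gives $H_j\le H+\frac12(2+H_*)$ for every $j$. Thus $H_*\le2H+2$, which proves the first claim. Taking $j=0$ and keeping the term containing $a$, we obtain
$$0\le H_0\le H-\epsilon\,\mathbb E\bar a+(H+2).$$
This is the second claim. ∎

### B.4. Comparison of the two schemes

**Lemma B.4.** *Let $(x_k)$ and $(y_k)$ be trajectories of the $0$-scheme and the $\epsilon_0$-scheme, with $x_K=y_K$. Then*
$$\bar a(x)\le2\bar a(y)+72\eta^2\,\bar b(y).$$

*Proof.* Put $e_k=x_k-y_k$. Fix $k$, write $t=t_k$, and evaluate $\langle\cdot\rangle$, $u$, $\xi$, $b$ and $W$ at $(t,y_k)$. With $\psi=t\,e_k\cdot u$, we have $P_{t,x_k}\propto e^\psi P_{t,y_k}$. It follows that $\mathrm{KL}(P_{t,y_k}\|P_{t,x_k})=\log\langle e^\psi\rangle$ and
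$$J_k:=t\,e_k\cdot\big(m_t(x_k)-m_t(y_k)\big)=\mathrm{KL}(P_{t,x_k}\|P_{t,y_k})+\mathrm{KL}(P_{t,y_k}\|P_{t,x_k}).$$
The recursion is $e_{k+1}=e_k+h(m_t(x_k)-m_t(y_k))+h\epsilon_0W$. Since $t\,e_k\cdot W=\langle\psi\xi\rangle$, expanding the square gives
$$t_k\big(|e_{k+1}|^2-|e_k|^2\big)\ge2hJ_k+2h\epsilon_0\langle\psi\xi\rangle.\tag{B.5}$$

Because $|2\epsilon_0\xi|\le4\eta$, the measure $Q=(1-2\epsilon_0\xi)P_{t,y_k}$ is a probability measure. The inequality $\log(1+x)\le x$ gives $\mathrm{KL}(Q\|P_{t,y_k})\le4\epsilon_0^2b$. By the Donsker–Varadhan inequality,
$$-2\epsilon_0\langle\psi\xi\rangle=\int\psi\,dQ\le\log\langle e^\psi\rangle+4\epsilon_0^2b\le J_k+4\epsilon_0^2b .$$
The right side of (B.5) is therefore at least $h(J_k-4\epsilon_0^2b)$. The left side is at most $t_{k+1}|e_{k+1}|^2-t_k|e_k|^2$, and these terms sum to zero. Hence
$$h\sum_kJ_k\le4\epsilon_0^2\,\bar b(y).\tag{B.6}$$

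Finally, the formula $C=\langle\theta\theta^\top\rangle-mm^\top$ and Pinsker's inequality give
$$\|C(t,x_k)-C(t,y_k)\|_F^2\le9R^4\|P_{t,x_k}-P_{t,y_k}\|_1^2\le9R^4J_k.$$
Thus $a(t,x_k)\le2a(t,y_k)+18R^4J_k$. Summing over $k$ and using (B.6) proves the lemma. ∎

### B.5. Proof of Theorem 3.3

Let $x_K\sim\pi$, with $H=\mathrm{KL}(\pi\|\nu)<\infty$. Lemmas B.2–B.4 give
$$\mathbb E\bar a(x)\le\frac{4R^2}\eta(H+1)+72\eta^2\cdot705R^2(2H+4)\le40001\,R^2(H+1).$$
From (A.2) and $\log(1+s)\ge s-s^2/2$, we obtain $\ell\le\frac{h^2}2(R^2+a)$ for the Euler step. Combining this with (B.2) for $\epsilon=0$ yields
$$-h\,\bar g(x)\le L(x_K)\le\frac h2\big(R^2+\bar a(x)\big).$$
Lemmas B.2 and B.3 with $\epsilon=0$ give $\mathbb E\bar g(x)\le2200R^2(2H+4)$. Therefore
$$\int|L|\,d\pi\le c_0hR^2(H+1)=\kappa\big(1+\mathrm{KL}(\pi\|\nu)\big).\tag{B.7}$$

Let $f_j=\min\{|L|/\kappa,j\}$, and apply (B.7) to the probability measure $\pi\propto e^{f_j}\nu$. This gives
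$$\log\int e^{f_j}d\nu=\int f_j\,d\pi-\mathrm{KL}(\pi\|\nu)\le1.$$
Monotone convergence completes the proof. ∎

### B.6. Proof of Corollary 3.4

(a) Let $p=q$ or $p=1-q$. The function $l\mapsto e^{pl}-1-p(e^l-1)$ vanishes at $0$ together with its derivative. Its second derivative is at most $q^2e^{q|l|}$. Put $Y=|L|/\kappa$. Using $\int e^Ld\nu=1$, $q\kappa\le\frac12$ and $Y^2\le16e^{-2}e^{Y/2}$, we obtain
$$\int e^{pL}d\nu-1\le\frac{q^2\kappa^2}2\int Y^2e^{Y/2}d\nu\le3q^2\kappa^2 .$$
Take logarithms and divide by $q-1\ge q/2$.

(b) The measure $\pi(dx)=P(x,E)\nu(dx)/\nu(E)$ is a probability measure bounded by $\nu/\nu(E)$. Moreover, $\hat\nu P(E)/\nu(E)=\int e^Ld\pi$. Since $\kappa\le1$, Jensen's inequality gives
$$\Big|\log\int e^Ld\pi\Big|\le\kappa\log\int e^{|L|/\kappa}d\pi\le\kappa\log\frac e{\nu(E)}.\qquad∎$$

## Appendix C. Proofs of the lower bounds

### C.1. Preparations

**Lemma C.1.** *Let $R\ge1$ and $\Lambda\ge0$. Suppose that $|\mathbf e\cdot X|\le e^\Lambda|Y|$ almost surely, where $Y\sim N(0,1)$. Then for $1<q<\infty$,*
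$$(q-1)D_q(\operatorname{Law}(X)\|\nu_R)\ge q\Big(\frac{R^2}2-\Lambda-1\Big)-\frac{R^2}2-\log R.$$

*Proof.* Let $E=\{|\mathbf e\cdot x|\le1/R\}$. The marginal of $\nu_R$ along $\mathbf e$ has density $\varphi(x)e^{-R^2/2}\cosh(Rx)$. Hence
$$\nu_R(E)\le\frac{2\sinh1}{\sqrt{2\pi}}\,\frac{e^{-R^2/2}}R\le\frac{e^{-R^2/2}}R.$$
On the other hand, $\mathbb P(X\in E)\ge2\varphi(1)e^{-\Lambda}/R\ge e^{-\Lambda-1}/R$. Now apply (1.1). ∎

Next, let $\Sigma\mathbf e=s^2\mathbf e$ with $s>0$, and put
$$s_k^2=t_k^2+(1-t_k^2)s^2,\qquad y_k=\frac{\mathbf e\cdot x_k}{s_k}.$$
Then $y_0\sim N(0,1)$ and $y_K=\mathbf e\cdot x_K$. By (2.2), for every $\nu\in\mathcal G_d(R)$,
$$y_{k+1}=\alpha_ky_k+\beta_k\,\mathbf e\cdot m_{t_k}(x_k),\qquad\alpha_k=\frac{s^2+(1-s^2)t_kt_{k+1}}{s_ks_{k+1}}>0,\qquad\beta_k=\frac{h_ks^2}{s_k^2s_{k+1}}.\tag{C.1}$$
A direct computation gives
$$\alpha_k^2=1+\frac{s^2(s^2-1)h_k^2}{s_k^2s_{k+1}^2},$$
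so every $\alpha_k-1$ has the sign of $s-1$.

Let $\alpha=\prod_k\alpha_k$. Since $m_t$ is bounded, so is $y_K-\alpha y_0$. For $E_\lambda=\{\mathbf e\cdot x\ge\lambda\}$ and $\lambda\to\infty$, it follows that
$$\log\hat\nu(E_\lambda)\sim-\frac{\lambda^2}{2\alpha^2},\qquad\log\nu(E_\lambda)\sim-\frac{\lambda^2}2.\tag{C.2}$$

### C.2. Proof of Theorem 4.1

If $\alpha^2>2$, then (1.1) and (C.2) give $D_2(\hat\nu\|\nu_R)=\infty$, and the theorem holds. Assume from now on that $\alpha^2\le2$.

Put $\tau_k=t_k/s_k$. For the target $\nu_R$, we have $\mathbf e\cdot m_{t_k}(x_k)=R\tanh(\tau_kRy_k)$. By (C.1),
$$|y_K|\le|y_0|\prod_k\big(\alpha_k+\beta_k\tau_kR^2\big)\le\sqrt2\,|y_0|\prod_k\big(1+\beta_k\tau_kR^2\big).\tag{C.3}$$
Define
$$w_k=1-\tau_k^2=\frac{s^2(1-t_k^2)}{s_k^2},\qquad\Delta_k=w_k-w_{k+1}=\frac{s^2(t_{k+1}^2-t_k^2)}{s_k^2s_{k+1}^2},\qquad\lambda_k=\frac{R^2\Delta_k}2.$$
The sequence $w_k$ decreases from $1$ to $0$, so $\sum_k\lambda_k=R^2/2$. Moreover,
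$$\beta_k\tau_kR^2=\varrho_k\lambda_k,\qquad\text{where}\quad\varrho_k=\frac{2t_k}{t_k+t_{k+1}}\cdot\frac{s_{k+1}}{s_k}.$$

Since $\tau_k\le\tau_{k+1}$, we have $\varrho_k\le2$. If $\Delta_k\le w_k/2$, we also have
$$\varrho_k\le\frac{s_{k+1}}{s_k}\le\Big(\frac{w_k}{w_{k+1}}\Big)^{1/2}\le1+\frac{2\Delta_k}{w_k}.$$
The two bounds together show that $\varrho_k\le1+2\Delta_k/w_k$ for every $k<K$.

If $R^2w_k\ge16$, then $\varrho_k\le1+\lambda_k/4$, and so $1+\varrho_k\lambda_k\le(1+\lambda_k/2)^2$. The remaining indices form a final segment of the grid, on which $\sum\lambda_k<8$. They contribute at most $16$ to the logarithm of the last product in (C.3). By concavity of the logarithm, $|y_K|\le e^\Lambda|y_0|$ with
$$\Lambda=2K\log\Big(1+\frac{R^2}{4K}\Big)+17.$$

Let
$$\phi(x)=1-\frac{\log(1+x)}x=\int_0^1\frac{vx}{1+vx}\,dv.$$
This function is increasing and concave, with $\phi(0)=0$ and $\phi(16)>0.82$. The hypotheses give $n\ge2$ and $R^2/(4K)\ge16\cdot\frac2n$. Therefore
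$$\frac{R^2}2-\Lambda-1=\frac{R^2}2\,\phi\Big(\frac{R^2}{4K}\Big)-18\ge\frac{0.82R^2}n-18 .$$
Apply Lemma C.1 with order $n$. Since $n\le R^2/100$ and $R\ge15$,
$$(n-1)D_n(\hat\nu\|\nu_R)\ge(0.82-0.18-0.5)R^2-\log R\ge\frac{R^2}8 .$$
The theorem follows because $D_q\ge D_n$. ∎

### C.3. Proof of Theorem 4.3

For the target $\nu_R$, we have $|\mathbf e\cdot V(t,y)|=R|\tanh(tR\,\mathbf e\cdot y)|\le R^2|\mathbf e\cdot y|$. Fix a run and put $B_j=\max_{i>j}|c_{ij}|$. Then
$$|\mathbf e\cdot y_i|\le|\mathbf e\cdot x|+R^2\sum_{j<i}B_j|\mathbf e\cdot y_j|.$$
Induction on $i$ and the inequality of arithmetic and geometric means give
$$|\mathbf e\cdot y_{N+1}|\le|\mathbf e\cdot x|\prod_{j\le N}(1+B_jR^2)\le|\mathbf e\cdot x|\Big(1+\frac{BR^2}N\Big)^N.$$
The last factor increases with $N$. With $\lambda=64\log(2+B)>44$, its logarithm is therefore at most
$$R^2\,\frac{\log(1+B\lambda)}\lambda\le R^2\,\frac{\log(1+B)+\log\lambda}\lambda\le\frac{R^2}8.$$
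Lemma C.1 with $q=2$ gives $D_2\ge R^2/4-2-\log R\ge R^2/5$. ∎

### C.4. Proofs of Propositions 4.4 and 4.5

For Proposition 4.4, choose $\mathbf e$ with $s>1$. Then $\alpha>1$, and (C.2) gives $\hat\nu(E_\lambda)/\nu(E_\lambda)\to\infty$. The last assertion follows from $\operatorname{Cov}(\nu)=I_d+\operatorname{Cov}(\rho)$. ∎

For Proposition 4.5, note that $\sqrt{1-t^2}\,\tilde V$ is a convex combination of the vectors $Z_j$. Put $\beta=1+h_0^2/M>1$, and consider the event on which

- $\mathbf e\cdot x_0\ge\lambda$;
- every $Z_j$ of the first step satisfies $\mathbf e\cdot Z_j\ge\lambda h_0/M$;
- every $Z_j$ of the later steps satisfies $\mathbf e\cdot Z_j\ge0$.

On this event, $\mathbf e\cdot x_K\ge\beta\lambda$. As $\lambda\to\infty$, the logarithm of its probability is asymptotic to $-\beta\lambda^2/2$. In contrast, $\log\nu(E_{\beta\lambda})\sim-\beta^2\lambda^2/2$. Hence $\hat\nu(E_{\beta\lambda})/\nu(E_{\beta\lambda})\to\infty$. ∎
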